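# MAXIMUM A-POSTERIORI ESTIMATION OF ELLIPTIC GAUSSIAN FIELDS – A SHARP CONDITION ON THE NONLINEAR SENSOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Gaussian field $u$, generated by an elliptic PDE of order $2k$ on a bounded domain in $\mathbf R^d$ with $4k>d$, is observed in white noise through a sensor $h$. We show that a MAP estimator exists almost surely for every sensor with a given concave modulus of continuity $\omega$ if and only if

$$\int_0^1\Big(\frac{\omega(r)}{r^{d/4k}}\Big)^{8k/(8k-d)}\frac{dr}{r}<\infty .$$

Under this condition, the conditional Onsager–Machlup functional for the sup norm exists almost surely at all centres simultaneously. Its maximizers are exactly the strong modes of the posterior, and the maximizer is unique if $h$ is injective. When the condition fails, some bounded sensor with modulus $\omega$ almost surely gives a posterior with no weak or strong mode.

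AMS Subject Classification: Primary 60H15, 60G60. Secondary 60G15, 62F15, 93E10.

KEYWORDS: Onsager–Machlup, Random Fields, MAP Estimation, Strong Modes, Chaining.

## 1. INTRODUCTION

This paper determines how rough a nonlinear sensor may be if a random field observed through it is to have a Maximum a-Posteriori estimator. The model is that of Dembo and Zeitouni [5]. Let $D\subset\mathbf R^d$ be a bounded domain and $P$ an elliptic operator of order $2k$, with $4k>d$. The field and the observation are

$$Pu=\mathsf n\ \text{ in } D,\quad\text{with Dirichlet boundary conditions},\tag{1.1}$$

$$\dot y=h(u)+\tilde{\mathsf n},\tag{1.2}$$

where $\mathsf n,\tilde{\mathsf n}$ are independent white noises. The example to keep in mind comes from image analysis:

$$\text{(P)}\qquad P=\Delta-\alpha^2,\qquad D=(0,1)^2,\qquad k=1,\quad d=2.$$

With $\|\cdot\|$ the sup norm, the conditional Onsager–Machlup functional is

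$$J_y(z)=\lim_{\varepsilon\to0}J_y^\varepsilon(z),\qquad J_y^\varepsilon(z)=\frac{\Pr(\|u-z\|<\varepsilon\mid y)}{\Pr(\|u\|<\varepsilon)},\tag{1.3}$$

and a MAP estimator is a maximizer of $J_y$. In [5], $h$ has $2k+1$ bounded derivatives, and the limit (1.3) is computed for centres in a certain class, outside a null set which depends on the centre. The resulting expression is shown to have a maximizer. The maximizer is unique for linear $h$, and an equation for it is given when $k>d/2$.

Later work asks for more. A *strong mode* [4] is a point whose small balls asymptotically carry the largest mass among all balls of the same radius. For Gaussian priors, strong modes were identified with the optimizers of the Onsager–Machlup functional by Dashti, Law, Stuart and Voss [4], Kretschmann [9] and, in every separable Banach space, Lambley [10]. These theorems need a continuous log-likelihood which is bounded above on bounded sets. In the sup norm this fails for every nonconstant sensor covered by our existence theorem (see the remark after Theorem 4.1). Nickl, van de Geer and Wang [13, Theorem 2] prove that the penalized likelihood has a maximizer for forward maps satisfying a Lipschitz condition, which covers Lipschitz $h$. There the MAP interpretation is formal.

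Put

$$\theta=\frac d{4k}\in(0,1),\qquad q=\frac2{2-\theta},$$

and consider, for a concave modulus of continuity $\omega$, the condition

$$\int_0^1\big(r^{-\theta}\omega(r)\big)^q\,\frac{dr}r<\infty.\tag{1.4}$$

We prove the following.

* Suppose (1.4) holds and $h$ has modulus $\omega$. Then, outside a single null set, the limit (1.3) exists at every continuous centre vanishing on $\partial D$, with explicit error bounds (Theorem 3.1). MAP estimators exist and are exactly the strong modes. If $h$ is injective, the estimator is unique (Theorem 4.1).
* Suppose (1.4) fails. Then some bounded sensor with modulus $\omega$ almost surely admits no MAP estimator and no weak or strong mode. For another such sensor, $J_y$ is unbounded on the unit ball of the sup norm (Theorem 4.2).

Thus the Hölder class of exponent $\beta\le1$ is admissible if and only if $\beta>d/4k$. For (P), the modulus which equals $r^{1/2}(\log 1/r)^{-\gamma}$ near $0$ is admissible if and only if $\gamma>3/4$. Dudley's entropy bound would require $\gamma>1$. If $h'$ is bounded and Hölder of exponent greater than $1/2$, the estimator for (P) solves, in a weak sense,

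$$(\Delta-\alpha^2)^2\hat\phi=h'(\hat\phi)\circ\dot y-h'(\hat\phi)h(\hat\phi)\tag{1.5}$$

(Theorem 4.3). This example is outside the range $k>d/2$.

Necessity refers to the whole class of sensors with modulus $\omega$; we do not classify individual sensors. We also treat only Gaussian fields and global moduli, so $h$ grows at most linearly.

Two known ideas enter the proofs. The first is that chaining on an ellipsoid improves on Dudley's bound (Talagrand [15, §4.1], van Handel [16]). The second is the infimum convolution inequality of Maurey [12] and Bobkov and Ledoux [2]. We apply it to the prior conditioned on a small ball. This reduces all balls of one radius, including those whose centres depend on $y$, to the single ball centred at $0$.

Section 2 sets up the model. Section 3 computes the conditional Onsager–Machlup functional. Section 4 treats existence, uniqueness, nonexistence and representation of the estimator. The appendix constructs the rough sensors.

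## 2. Model and Notation

Let $D$ be a bounded Lipschitz domain, and let $P$ be a differential operator of order $2k>d/2$ with coefficients in $C^\infty(\bar D)$. We assume that $P$ is an isomorphism from

$$H=W^{2k,2}(D)\cap W_0^{k,2}(D)$$

onto $L^2(D)$. By elliptic regularity this holds in the setting of [5], namely a smooth boundary and a coercive Dirichlet form. It also holds in (P), because the square is convex.

We write $(\cdot,\cdot)$ and $\|\cdot\|_2$ for the inner product and norm of $L^2(D)$, and give $H$ the Hilbert norm $|\phi|_H=\|P\phi\|_2$. Let $X$ be the space of continuous functions on $\bar D$ vanishing on $\partial D$, with the sup norm and open balls $B(z,r)$. Then $H$ is dense in $X$, and closed balls of $H$ are compact in $X$. Constants $c,C$ are nonrandom and may change from line to line.

Let $G_x\in L^2(D)$ represent the functional $f\mapsto(P^{-1}f)(x)$. The solution of (1.1) is $u(x)=\mathsf n(G_x)$. By the Sobolev embedding, $x\mapsto G_x$ is Hölder continuous, so $u$ has a version in $X$. Its law $\mu$ is a centred Gaussian measure with Cameron–Martin space $H$. Put

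$$\mu_r=\mu(\,\cdot\mid B(0,r)),\qquad\Psi(r)=-\log\mu(B(0,r)).$$

**Lemma 2.1.**

(a) There is an orthonormal basis $(\psi_i)$ of $L^2(D)$ such that $\sum_i i^{1/\theta}(\phi,\psi_i)^2\le C|\phi|_H^2$ for $\phi\in H$.

(b) $\Psi$ is continuous on $(0,\infty)$, and $\Psi(r)\le Cr^{-2\theta/(1-\theta)}$ for $r\le1$.

*Proof.* Extension to a torus and truncation of Fourier series show that the embedding $H\to L^2(D)$ has singular values $O(i^{-2k/d})$. Its singular vectors give (a).

The unit ball of $H$ can be covered by $\exp(Cr^{-2\theta})$ sup norm balls of radius $r\le1$ [1]. By the theorem of Li and Linde [11], a covering bound $\exp(Cr^{-a})$ with $0<a<2$ implies $\Psi(r)\le Cr^{-2a/(2-a)}$. Finally, $\Psi$ is convex because $\mu$ is log-concave, and so it is continuous. ∎

A *modulus* is a continuous, concave, nondecreasing function $\omega\not\equiv0$ on $[0,\infty)$ with $\omega(0)=0$. We say that $h$ has modulus $\omega$, and write $h\in C^\omega$, if $|h(a)-h(b)|\le C\omega(|a-b|)$ for all real $a,b$. Concavity gives $\omega(r)\le\omega(\delta)(1+r/\delta)$. Hence, for $h\in C^\omega$,

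$$\|h(f)-h(f')\|_2\le C\omega(\delta)\quad\text{whenever }\|f-f'\|_2\le6\delta.\tag{2.1}$$

Let $w_j=2^{j\theta}\omega(2^{-j})$. Condition (1.4) is equivalent to $\sum_{j\ge0}w_j^q<\infty$. When it holds, put

$$\rho(\varepsilon)=\Big(\int_0^\varepsilon\big(r^{-\theta}\omega(r)\big)^q\frac{dr}r\Big)^{1/q}.$$

For $\omega(r)=r^\beta$ this is a multiple of $\varepsilon^{\beta-\theta}$. Concavity gives, for $l\ge0$ and $\varepsilon\le1$,

$$\rho(2^{-l})^q\asymp\sum_{j\ge l}w_j^q,\qquad\rho(2\varepsilon)\le2\rho(\varepsilon),\qquad c\varepsilon\le\omega(\varepsilon)\le C\varepsilon^\theta\rho(\varepsilon).\tag{2.2}$$

We turn to the observation. Fix an orthonormal basis $(e_i)$ of $L^2(D)$ and identify $y$ with the sequence

$$\xi_i=(h(u),e_i)+\tilde{\mathsf n}(e_i).$$

Let $\mathbb Q$ be the law under which the $\xi_i$ are i.i.d. $N(0,1)$. Put $W_m=\sum_{i\le m}\xi_ie_i$ and $W(f)=\lim_m(W_m,f)$, so that $W$ is white noise under $\mathbb Q$. Define

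$$L_m(v)=(W_m,h(v))-\tfrac12\|h(v)\|_2^2,\qquad L(v)=\lim_mL_m(v).$$

The limit exists $\mu\otimes\mathbb Q$-a.e. By the Cameron–Martin formula, $(u,y)$ has density $e^L$ with respect to $\mu\otimes\mathbb Q$. Thus the law of $y$ is equivalent to $\mathbb Q$, and the posterior is

$$\mu^y=Z^{-1}e^L\mu,\qquad Z=\int e^L\,d\mu\in(0,\infty).$$

All probabilities concerning $y$ are computed under $\mathbb Q$ from now on.

Since $\int e^{L_m}d(\mu\otimes\mathbb Q)\le1$, Scheffé's lemma gives $e^{L_m}\to e^L$ in $L^1(\mu\otimes\mathbb Q)$. Hence, along a nonrandom subsequence,

$$e^{L_m}\to e^L\ \text{ in }L^1(\mu),\quad\text{almost surely}.\tag{2.3}$$

## 3. Posterior Density – The Onsager–Machlup Functional For Rough Sensors

In this section (1.4) holds and $h\in C^\omega$. We first construct $\int_Dh(\phi)\,dy$ for all $\phi\in H$ at once.

**Lemma 3.1.** There are maps $\pi_l:H\to L^2(D)$, $l\ge0$, each taking finitely many values on bounded sets, with the following property. Let $G$ be a centred Gaussian vector in a finite dimensional subspace of $L^2(D)$, with $E(G,f)^2\le\|f\|_2^2$ for all $f$. Then for $v\in X$,

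$$E\sup_{\phi\in H}\frac{(G,h(v+\phi)-h(v+\pi_l\phi))^2}{(1+|\phi|_H)^2}\le C\rho(2^{-l})^2,\tag{3.1}$$

$$E\sup_{\phi\in H}\frac{(G,h(v+\phi)-h(\phi))^2}{(1+|\phi|_H)^2}\le C\rho(\varepsilon)^2\quad\text{if }\|v\|\le\varepsilon\le1,\tag{3.2}$$

$$E\sup_{\phi\in H}\frac{(G,h(\phi))^2}{(1+|\phi|_H)^{2+2\theta}}\le C.\tag{3.3}$$

The constant does not depend on $G,v,l,\varepsilon$.

*Proof.* Let $E_n=\mathrm{span}(\psi_1,\dots,\psi_n)$, with $E_0=\{0\}$, and let $T_n=\sum_{i>n}(\phi,\psi_i)^2$. For $j\in\mathbf Z$ put

$$n_j=\min\{n\ge0:T_n\le4^{-j}\},\qquad N_j=\sum_{i\le j}n_i.$$

The sequence $n_j$ is nondecreasing and vanishes for very negative $j$. Since $n<n_j$ exactly when $4^{-j}<T_n$,

$$\sum_j4^{-j}n_j^{1/\theta}\le\frac43\sum_{n\ge0}\big((n+1)^{1/\theta}-n^{1/\theta}\big)T_n=\frac43\sum_ii^{1/\theta}(\phi,\psi_i)^2\le C|\phi|_H^2.$$

So $(2^{-j\theta}\sqrt{n_j})_j$ has $\ell^{2/\theta}$ norm at most $C|\phi|_H^\theta$. The same is true of $(2^{-j\theta}\sqrt{N_j})_j$, which is dominated by the convolution of the former sequence with a summable geometric one. As $1/q+\theta/2=1$, Hölder's inequality and (2.2) give

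$$\sum_{j\ge l}\omega(2^{-j})(1+j+N_j)^{1/2}\le C\rho(2^{-l})(1+|\phi|_H^\theta),\qquad l\ge0.\tag{3.4}$$

In the ball of radius $4$ of $E_n$, fix a $1$-net with at most $9^n$ points. Set $\pi_j\phi=0$ when $n_j=0$. Otherwise set

$$\pi_j\phi=\pi_{j-1}\phi+2^{-j}\zeta,$$

where $\zeta$ is a point of the net of $E_{n_j}$ chosen so that $\pi_j\phi$ is within $2^{-j}$ of the projection of $\phi$ on $E_{n_j}$. By induction this is possible, and $\|\phi-\pi_j\phi\|_2\le2^{1-j}$.

Given $j$ and $N_j=N$, there are at most $2^N$ possible sequences $(n_i)_{i\le j}$, and at most $9^N$ choices of net points for each. So the pair $(\pi_{j-1}\phi,\pi_j\phi)$ has at most $18^N$ values. In particular, $\pi_l$ takes finitely many values on bounded sets.

Suppose that $F_j(\phi)\in L^2(D)$, $j\ge0$, depends on $\phi$ only through this pair. Let $\Xi$ be the smallest number such that

$$|(G,F_j(\phi))|\le\Xi\,\|F_j(\phi)\|_2\,(1+j+N_j)^{1/2}\quad\text{for all }j,\phi.\tag{3.5}$$

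For $t\ge3$, a union bound gives

$$\Pr(\Xi>t)\le2\sum_{j,N\ge0}18^Ne^{-t^2(1+j+N)/2}\le Ce^{-t^2/2}.$$

Hence $E\Xi^2\le C$.

Take $F_j=h(v+\pi_j\phi)-h(v+\pi_{j-1}\phi)$. By (2.1), its norm is at most $C\omega(2^{-j})$. Summing (3.5) over $j>l$ and using (3.4) proves (3.1).

For (3.2), choose $l$ with $2^{-l-1}<\varepsilon\le2^{-l}$. By (3.1), applied with $v$ and with $0$, it remains to treat $F_l=h(v+\pi_l\phi)-h(\pi_l\phi)$. This has norm at most $C\omega(2^{-l})$, so (3.5) and (3.4) apply again.

For (3.3), use (3.1) with $v=0$, $l=0$, and take $F_0=h(\pi_0\phi)$. Here $\|F_0\|_2\le C(1+|\phi|_H)$ and $\sqrt{N_0}\le C|\phi|_H^\theta$. ∎

Let $\mathcal C$ be the space of functions $F:H\to\mathbf R$ which are sup norm continuous on each ball of $H$ and satisfy $F(\phi)=o(|\phi|_H^2)$ as $|\phi|_H\to\infty$. It is a Banach space with norm $\|F\|_*=\sup_\phi|F(\phi)|/(1+|\phi|_H^2)$.

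**Lemma 3.2.** Let $g\in L^\infty(D)$. Almost surely, the functions $\phi\mapsto(W_m,g\,h(\phi))$ converge in $\mathcal C$.

*Proof.* We may assume $|g|\le1$. Apply Lemma 3.1 to $G=g(W_{m'}-W_m)$, using (3.3) for $|\phi|_H>R$ and (3.1) for $|\phi|_H\le R$. This gives

$$E\|(G,h(\cdot))\|_*^2\le CR^{2\theta-2}+C\rho(2^{-l})^2+CE\max_{|\phi|_H\le R}(G,h(\pi_l\phi))^2.$$

The maximum is over a finite set, so the last term tends to $0$ as $m,m'\to\infty$. Since $R$ and $l$ are arbitrary, the sequence converges in mean square. Its increments are independent and symmetric, so it converges almost surely by the Itô–Nisio theorem [7]. ∎

We denote the limit by $\int_Dg\,h(\phi)\circ dy$. It is an integral of Ogawa's type [14], defined also for $\phi$ depending on $y$. Two bases give the same limit almost surely, because the limits are continuous and agree on a countable dense subset of $H$. Put

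$$I(\phi)=\int_Dh(\phi)\circ dy,\qquad\hat J_y(\phi)=I(\phi)-\tfrac12\|h(\phi)\|_2^2-\tfrac12\|P\phi\|_2^2,\qquad\phi\in H,\tag{3.6}$$

and $\hat J_y=-\infty$ on $X\setminus H$. As $I\in\mathcal C$, there is a finite $A=A(y)$ with

$$\hat J_y(\phi)\le A-\tfrac13|\phi|_H^2.\tag{3.7}$$

On each ball of $H$, the first two terms of (3.6) are sup norm continuous and the last is upper semicontinuous. Therefore the sets $\{\hat J_y\ge t\}$ are compact in $X$.

The next lemma compares an arbitrary ball with the centred one.

**Lemma 3.3.** Let $F:X\to\mathbf R$ be uniformly continuous on bounded sets, and let $z\in H$, $r>0$. Put

$$F^*(v)=\sup\{F(v+\phi)-\tfrac12|\phi|_H^2:\ \phi\in H,\ \|\phi-z\|\le2r\}.$$

Then

$$\int F(z+v)\,\mu_r(dv)-\tfrac12|z|_H^2\ \le\ \Psi(r)+\log\int_{B(z,r)}e^Fd\mu\ \le\ \int F^*d\mu_r.\tag{3.8}$$

*Proof.* First replace $\mu$ by the standard Gaussian measure $\gamma$ on a finite dimensional subspace $V\subset H$ containing $z$. Let $U=V\cap B(0,r)$, and let $\gamma_U=\gamma(\cdot\mid U)$ have density $p$. After translation by $z$, the middle term of (3.8) is $\log\int e^fd\gamma_U$, where

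$$f(w)=F(z+w)-\langle z,w\rangle_H-\tfrac12|z|_H^2.$$

Since $\gamma_U$ is centred, Jensen's inequality gives the lower bound.

For the upper bound we follow [12], [2]. Let $\bar f(v)=\sup_{w\in U}[f(w)-\frac12|w-v|_H^2]$. For $v,w\in U$ and $0<\lambda<1$, convexity of $U$ gives

$$p(\lambda w+(1-\lambda)v)=p(w)^\lambda p(v)^{1-\lambda}e^{\lambda(1-\lambda)|w-v|_H^2/2}\ge\big(e^{(1-\lambda)f(w)}p(w)\big)^\lambda\big(e^{-\lambda\bar f(v)}p(v)\big)^{1-\lambda}.$$

By the Prékopa–Leindler inequality,

$$\Big(\int e^{(1-\lambda)f}d\gamma_U\Big)^\lambda\Big(\int e^{-\lambda\bar f}d\gamma_U\Big)^{1-\lambda}\le1.$$

Take logarithms, divide by $\lambda$ and let $\lambda\to0$. The result is $\log\int e^fd\gamma_U\le\int\bar f\,d\gamma_U$.

With $\phi=z+w-v$, we have $\|\phi-z\|\le2r$ and

$$f(w)-\tfrac12|w-v|_H^2=F(v+\phi)-\tfrac12|\phi|_H^2-\langle z,v\rangle_H.$$

So $\bar f(v)\le F^*(v)-\langle z,v\rangle_H$, and the last term integrates to zero. This proves (3.8) for $\gamma$.

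Now let $V$ increase along an orthonormal basis of $H$ whose first vector spans a line containing $z$. The corresponding partial sums of the series for $u$ converge to $u$ in $X$ almost surely [3, Theorem 3.5.1]. The functions $F$ and $F^*$ are continuous, and bounded on bounded sets. The boundaries of $B(0,r)$ and $B(z,r)$ are $\mu$-null, by Lemma 2.1(b) and the Cameron–Martin theorem. Bounded convergence gives (3.8). ∎

**Theorem 3.1.** Assume (1.4) and $h\in C^\omega$. For almost every $y$ there is $\varepsilon_0(y)>0$ such that, for all $\varepsilon<\varepsilon_0(y)$,

$$\log\big(ZJ_y^\varepsilon(z)\big)\ge\hat J_y(z)-C\rho(\varepsilon)(1+|z|_H)\quad\text{for all }z\in H,\tag{3.9}$$

$$\log\big(ZJ_y^\varepsilon(z)\big)\le\sup_{\phi\in H,\ \|\phi-z\|\le5\varepsilon}\big[\hat J_y(\phi)+C\rho(\varepsilon)(1+|\phi|_H^2)\big]\quad\text{for all }z\in X.\tag{3.10}$$

In particular, almost surely,

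$$J_y(z)=Z^{-1}\exp\hat J_y(z)\quad\text{for every }z\in X.\tag{3.11}$$

*Proof.* *Step 1: a grid of radii.* In each interval $[2^{-l-1},2^{-l}]$, $l\ge0$, choose a finite set containing the endpoints, such that $\Psi$ changes by at most $2^{-l}$ between consecutive points. By Lemma 2.1(b), at most $C2^{Cl}$ points are needed. Let $\mathcal R$ be the union of these sets.

*Step 2: the error term.* For $r\in\mathcal R$ put

$$S_m(v)=\sup_{\phi\in H}\frac{|L_m(v+\phi)-L_m(\phi)|}{1+|\phi|_H},\qquad\eta_m(r)=\|S_m\|_{L^2(\mu_r)}.$$

For $\|v\|<r$ we have $\|h(v+\phi)-h(\phi)\|_2\le C\omega(r)$. So the quadratic term of $L_m$ contributes at most $C\omega(r)$ to $S_m(v)$. By (3.2), (2.2) and Fubini's theorem, $E\eta_m(r)\le C\rho(r)$.

Moreover, $\eta_m(r)$ is a $C\omega(r)$-Lipschitz function of $(\xi_1,\dots,\xi_m)$. Gaussian concentration and (2.2) give a constant $C_0$, independent of $m$ and $r$, with

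$$\mathbb Q\big(\eta_m(r)>C_0\rho(r)\big)\le\exp\big(-c\rho(r)^2/\omega(r)^2\big)\le\exp(-cr^{-2\theta}).$$

By Fatou's lemma the same bound holds for $\eta(r)=\liminf_m\eta_m(r)$, where $m$ runs along the subsequence in (2.3). The bound is summable over $\mathcal R$. Thus, almost surely, $\eta(r)\le C_0\rho(r)$ for all small $r\in\mathcal R$.

*Step 3: radii in the grid.* Fix such a $y$ and $r$, and let $z\in H$. Apply Lemma 3.3 to $F=L_m$. For the lower bound use

$$L_m(z+v)\ge L_m(z)-S_m(v)(1+|z|_H).$$

For the upper bound use

$$L_m(v+\phi)\le L_m(\phi)+S_m(v)^2/\rho(r)+\rho(r)(1+|\phi|_H^2).$$

By Lemma 3.2, $|L_m(\phi)-\frac12|\phi|_H^2-\hat J_y(\phi)|\le\rho(r)(1+|\phi|_H^2)$ for all $\phi\in H$ when $m$ is large, and $L_m(z)-\frac12|z|_H^2\to\hat J_y(z)$.

Let $m\to\infty$ along a further subsequence on which $\eta_m(r)\to\eta(r)$, and use (2.3). We obtain (3.9) and (3.10) at radius $r$, for all $z\in H$, with $2r$ in place of $5\varepsilon$.

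*Step 4: all radii and centres.* Given a small $\varepsilon$, take consecutive points $r_-\le\varepsilon<r_+\le2\varepsilon$ of $\mathcal R$. Then

$$\Psi(r_-)-\Psi(r_+)\le2\varepsilon\le C\rho(\varepsilon).$$

The inclusion $B(z,r_-)\subset B(z,\varepsilon)$ gives (3.9). For $z\in X$, choose $z'\in H$ with $\|z-z'\|<r_+-\varepsilon$. Then $B(z,\varepsilon)\subset B(z',r_+)$, and $\|\phi-z'\|\le2r_+$ implies $\|\phi-z\|\le5\varepsilon$. This gives (3.10).

*Step 5: the limit.* Put $\delta=3C\rho(\varepsilon)$, with $C$ from (3.10). When $\delta<1$, (3.7) and (3.10) give

$$\log\big(ZJ_y^\varepsilon(z)\big)\le(1-\delta)\sup_{\|\phi-z\|\le5\varepsilon}\hat J_y(\phi)+\delta(A+1).\tag{3.12}$$

As $\hat J_y$ is upper semicontinuous on $X$, the right side has upper limit at most $\hat J_y(z)$. This includes the case $\hat J_y(z)=-\infty$. Together with (3.9), it proves (3.11). ∎

## 4. MAP Estimator

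**Definition 4.1.** Let $M_\varepsilon=\sup_{z\in X}\mu^y(B(z,\varepsilon))$. A point $z\in X$ is

* a *MAP estimator* [5] if $J_y(z)$ exists, is finite, and is maximal among the finite values of $J_y$;
* a *strong mode* [4] if $\mu^y(B(z,\varepsilon))/M_\varepsilon\to1$;
* a *weak mode* ([6], in the form used in [10]) if $\limsup_{\varepsilon\to0}\mu^y(B(z',\varepsilon))/\mu^y(B(z,\varepsilon))\le1$ for every $z'\in X$.

Every strong mode is a weak mode.

**Theorem 4.1.** Assume (1.4) and $h\in C^\omega$. The following hold almost surely.

(a) The set $\mathcal M$ of maximizers of $\hat J_y$ is a nonempty subset of $H$, compact in $X$. It equals the set of MAP estimators, the set of strong modes and the set of weak modes.

(b) For $\hat\phi\in\mathcal M$, one has $\mu^y(B(\hat\phi,\varepsilon))/M_\varepsilon=1-O(\rho(\varepsilon))$, with a constant depending on $y$.

(c) If $\mu^y(B(z_\varepsilon,\varepsilon))/M_\varepsilon\to1$, then the sup norm distance from $z_\varepsilon$ to $\mathcal M$ tends to $0$.

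(d) All $\hat\phi\in\mathcal M$ have the same output $h(\hat\phi)$. In particular, the estimator is unique if $h$ is injective.

*Proof.* The superlevel sets of $\hat J_y$ are compact and $\hat J_y(0)$ is finite, so $\mathcal M$ is nonempty and compact. By (3.11), it is the set of MAP estimators and it contains every weak mode. By (3.12),

$$\sup_z\log\big(ZJ_y^\varepsilon(z)\big)\le\max\hat J_y+O(\rho(\varepsilon)).$$

Comparing this with (3.9) at $\hat\phi$ proves (b). Hence every point of $\mathcal M$ is a strong mode, and (a) follows.

In (c), we have $\log(ZJ_y^\varepsilon(z_\varepsilon))\to\max\hat J_y$. By (3.12), there are $\phi_\varepsilon$ within $5\varepsilon$ of $z_\varepsilon$ with $\hat J_y(\phi_\varepsilon)\to\max\hat J_y$. Compactness of the superlevel sets forces $\phi_\varepsilon$ to approach $\mathcal M$.

For (d) we use a convexity argument familiar from the uniqueness of maxima of Gaussian processes (cf. [8]). The maximum of $\hat J_y$ is measurable, since it is a supremum over a countable dense subset of $H$. Fix $i$. Adding $t$ to $\xi_i$ preserves the convergence in Lemma 3.2 and adds $t(h(\phi),e_i)$ to $\hat J_y(\phi)$. So, with the other coordinates fixed, $\max\hat J_y$ is a finite convex function of $\xi_i$. Each $\hat\phi\in\mathcal M$ supplies the subgradient $(h(\hat\phi),e_i)$.

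A convex function of one variable is differentiable outside a countable set. By Fubini's theorem, $(h(\hat\phi),e_i)$ is almost surely constant on $\mathcal M$. This holds for every $i$, which proves (d). ∎

Injectivity cannot simply be dropped from the last assertion: if $h$ is even, then $\mathcal M=-\mathcal M$.

**Remark.** For nonconstant $h$, Theorem 4.1 is not covered by [4], [9], [10]. Suppose $\mu^y=e^{-\Phi}\mu$, with $\Phi$ continuous on $X$ and bounded below on bounded sets. Then $J_y(\phi)=\exp(-\Phi(\phi)-\frac12|\phi|_H^2)$ on $H$. By (3.11), $I$ would be bounded above on sup norm bounded subsets of $H$.

This almost surely fails. Choose $a$ with $h(a)\ne h(0)$ and a smooth bump of height $a$ in a cube inside $D$. Split the cube into $N$ equal cubes, and let $\tau_1,\dots,\tau_N$ be the rescaled bumps. The variables $W(h(\tau_i)-h(0))$ are independent, centred and Gaussian, with variance $c/N$. If $\phi$ is the sum of those $\tau_i$ for which this variable is positive, then $\|\phi\|\le|a|$, while $I(\phi)-I(0)\ge c'\sqrt N$ with probability tending to one.

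We now show that (1.4) cannot be weakened. Fix a closed cube $K\subset D$. The following lemma is proved in the appendix.

**Lemma 4.1.** Suppose (1.4) fails. There are trigonometric polynomials $f_n$ of period $2\pi$, with uniform limit $f_\infty$, and numbers $s_n\to\infty$, with these properties.

(a) Uniformly in $n\le\infty$, $|f_n|\le C$ and $|f_n(a)-f_n(b)|\le C\min\{\omega(|a-b|),|a-b|^\theta\}$.

(b) For $n<\infty$ and $F\in\{f_n,f_\infty\}$, there is a finite nonrandom set $\mathcal G_{n,F}$ of smooth functions $0\le g\le1$ supported in $K$, such that for either choice of $F$,

$$\mathbb Q\Big(\max_{g\in\mathcal G_{n,F}}\big[W(F(g)-F(0))-|g|_H^2\big]\ge s_n\Big)\longrightarrow1\quad(n\to\infty).$$

**Theorem 4.2.** Let $\omega$ be a modulus for which (1.4) fails.

(a) There is a bounded $h\in C^\omega\cap C^\infty(\mathbf R)$ for which, almost surely, there is no MAP estimator, no strong mode and no weak mode.

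(b) There is a periodic $h\in C^\omega$ for which, almost surely, $J_y$ takes arbitrarily large finite values on $\{\phi\in C_c^\infty(D):\|\phi\|\le1\}$.

*Proof.* (a) Choose $n_l$ so that $s_{n_l}\ge l^3$ and the event in Lemma 4.1(b), with $F=f_{n_l}$, has probability at least $1-2^{-l}$. Take $\zeta\in C_c^\infty(-2,2)$ equal to $1$ on $[-1,1]$, and set

$$h(x)=\sum_{l\ge1}\zeta(x-4l)f_{n_l}(x-4l).$$

The terms have disjoint supports. By Lemma 4.1(a), $h$ is bounded, smooth and in $C^\omega$.

On each interval $[-R,R]$, $h$ agrees with a globally Lipschitz function, and the two have the same $L_m(v)$ for $\|v\|\le R$. The modulus $r\mapsto r$ satisfies (1.4). Applying Theorem 3.1 for each integer $R$, we find that (3.11) holds for $h$ at every $z\in X$, almost surely. In particular, $J_y$ is everywhere finite.

Let $\chi\in C_c^\infty(D)$ equal $1$ on $K$. For $g\in\mathcal G_{n_l,f_{n_l}}$,

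$$h(4l\chi+g)-h(4l\chi)=f_{n_l}(g)-f_{n_l}(0),\qquad\tfrac12|4l\chi+g|_H^2\le16l^2|\chi|_H^2+|g|_H^2.$$

The variables $W(h(4l\chi))$ have bounded variance. By the Borel–Cantelli lemma, almost surely for all large $l$,

$$\max_g\hat J_y(4l\chi+g)\ge l^3-Cl^2.$$

So $J_y$ is unbounded. For every $z$ there is thus a $z'$ with $\infty>J_y(z')>2J_y(z)$, and $z$ is neither a MAP estimator nor a weak mode.

(b) Take $h=f_\infty$. For a fixed $\phi\in C_c^\infty(D)$, define $\hat J_y(\phi)$ by (3.6) with $I(\phi)=W(h(\phi))$. The Cameron–Martin formula gives

$$ZJ_y^\varepsilon(\phi)=\int e^{L(\phi+v)-(P^*P\phi,v)-|\phi|_H^2/2}\,\mu_\varepsilon(dv)=e^{\hat J_y(\phi)+O(\varepsilon^\theta)}R_\varepsilon,$$

where

$$R_\varepsilon=\int e^{W(h(\phi+v)-h(\phi))}\,\mu_\varepsilon(dv).$$

The exponent in $R_\varepsilon$ is centred Gaussian with variance at most $C\varepsilon^{2\theta}$. Jensen's inequality gives $E|R_\varepsilon-1|^p\le C_p\varepsilon^{p\theta}$ for every $p\ge1$ and $\varepsilon\le1$.

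Taking $p$ large, we see that $R_r\to1$ almost surely along the grid $\mathcal R$ of Theorem 3.1, which depends only on $\mu$. Squeezing between consecutive radii proves (3.11) at $\phi$, almost surely.

This applies to the countable set $\bigcup_n\mathcal G_{n,f_\infty}$. By Lemma 4.1(b), $\hat J_y$ is almost surely unbounded above on that set. ∎

Our last result is the equation for the estimator, in the full range $4k>d$.

**Theorem 4.3.** Let $h\in C^1(\mathbf R)$, with $h'$ bounded and $h'\in C^\omega$ for a modulus satisfying (1.4). For each $g\in H$, almost surely, every MAP estimator satisfies

$$(P\hat\phi,Pg)=\int_Dg\,h'(\hat\phi)\circ dy-\big(h'(\hat\phi)h(\hat\phi),g\big).\tag{4.1}$$

*Proof.* Since $h$ is Lipschitz, Theorem 4.1 applies. The function $t\mapsto(W_m,h(\phi+tg))$ has derivative $(W_m,g\,h'(\phi+tg))$. By Lemma 3.2, applied to $h$ and to $h'$, almost surely both converge locally uniformly in $t$, for all $\phi\in H$. Hence $I(\phi+tg)$ has derivative $\int_Dg\,h'(\phi)\circ dy$ at $t=0$. Differentiating (3.6) at a maximizer gives (4.1). ∎

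For (P), equation (4.1) is the weak form of (1.5), with $\hat\phi=0$ and $P\hat\phi=0$ on $\partial D$.

## Appendix

*Proof of Lemma 4.1.* The sensor is a lacunary Fourier series, and $g$ is adapted to the noise one scale at a time. Multiscale constructions of this kind are standard for lower bounds in matching problems; see [15].

*Step 1: the scales.* Put $\bar w_j=\min(w_j,1)$ for $j\ge0$. Then $\sum_j\bar w_j^q=\infty$. Let $\delta=\frac12\min(\theta,1-\theta)$, and call $j$ a *peak* if $\bar w_i\le2^{\delta|i-j|}\bar w_j$ for all $i$.

For each $i$, any $j$ maximizing $2^{-\delta|i-j|}\bar w_j$ is a peak, by the triangle inequality, and satisfies $\bar w_i\le2^{-\delta|i-j|}\bar w_j$. So the sum of $\bar w_j^q$ over the peaks diverges.

Fix an integer $p$ with $2^{\delta p}\ge100$ and $2^{p/4k}\ge400$. The sum still diverges over the peaks $j_1<j_2<\cdots$ in some residue class modulo $p$. For a constant $\kappa\in(0,1)$ to be chosen below, set

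$$r_i=2^{-j_i},\qquad a_i=\bar w_{j_i},\qquad b_i=a_ir_i^\theta,\qquad m_i=\big\lfloor(\kappa a_i^{q/2}/r_i)^{1/2k}\big\rfloor,\qquad N_i=m_i^d.$$

The peak property shows that $a_i^{q/2}/r_i$ grows by a factor of at least $2^{p/2}$ at each step. After discarding finitely many terms, we may assume $m_1\ge1$ and $2\pi\sum_ir_i\le1$. No constant below depends on $\kappa$ or on how many terms are discarded. By the peak property and the choice of $p$,

$$b_i\le\min\{\omega(r_i),r_i^\theta\},\qquad b_{i+1}\le\frac{b_i}{100},\qquad\frac{b_{i+1}}{r_{i+1}}\ge100\,\frac{b_i}{r_i},\qquad m_{i+1}\ge200\,m_i.\tag{A.1}$$

*Step 2: the sensor.* For $n\le\infty$, let

$$f_n(x)=\sum_{i\le n}b_i\cos(x/r_i).$$

An increment of $f_n$ over a distance $r$ is at most $\sum_ib_i\min(2,r/r_i)$. By (A.1), the terms with $r_i\ge r$ sum to at most twice the last of them, and the other terms to at most twice the first of them. Concavity and monotonicity of $\omega$ bound the total by $6\omega(r)$. The same argument gives the bound $6r^\theta$. This proves (a).

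For $i\le n\le\infty$ and every real $x$, we claim that

$$\frac1{2\pi r_i}\int_0^{2\pi r_i}|f_n(x+t)-f_n(x)|^2\,dt\ge\frac{b_i^2}4.\tag{A.2}$$

Let $t$ be uniform on $[0,2\pi r_i]$. The terms of $f_n(x+t)$ with index at least $i$ are centred and orthogonal, so their sum has standard deviation at least $b_i/\sqrt2$. The sum of the earlier terms oscillates by at most $2\pi r_i\sum_{l<i}b_l/r_l\le b_i/5$. So $f_n(x+t)$ has standard deviation at least $b_i/2$, which implies (A.2).

*Step 3: the gain.* Fix $n<\infty$ and $F\in\{f_n,f_\infty\}$. Choose a smooth $0\le\tau\le1$, supported in the interior of $K$ and equal to $1$ on at least half of its volume. At stage $i=1,\dots,n$, divide $K$ into $N_i$ equal cubes $\Gamma$, and let $\tau_\Gamma$ be the copy of $\tau$ rescaled to $\Gamma$.

Start from $g=0$, and suppose that $g$ is the function reached before stage $i$. Integrate (A.2) over the set where $\tau_\Gamma=1$. This gives a number $t=t(g,\Gamma)\in[0,2\pi r_i]$, depending only on $g$ and $\Gamma$, such that

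$$\Delta_{g,\Gamma}=F(g+t\tau_\Gamma)-F(g)\quad\text{satisfies}\quad\|\Delta_{g,\Gamma}\|_2^2\ge\frac{b_i^2|K|}{8N_i}.$$

Add to $g$ the function

$$g_i=\sum_{\Gamma:\,W(\Delta_{g,\Gamma})>0}t(g,\Gamma)\,\tau_\Gamma.$$

The supports are disjoint, so $W(F(g))$ increases by $\sum_\Gamma W(\Delta_{g,\Gamma})^+\ge0$. Let $\mathcal G_{n,F}$ be the finite set of all possible outcomes after $n$ stages. Its members take values in $[0,1]$.

For a fixed $g$, the $N_i$ variables $W(\Delta_{g,\Gamma})/\|\Delta_{g,\Gamma}\|_2$ are i.i.d. $N(0,1)$. Each exceeds $1/2$ with probability greater than $0.3$. By Hoeffding's inequality, at least $N_i/5$ of them do so, except with probability $e^{-N_i/50}$.

There are at most $2^{N_1+\dots+N_{i-1}}\le e^{N_i/100}$ possible functions $g$ before stage $i$. Hence, except with probability $e^{-N_i/100}$, the increase at stage $i$ is at least

$$c\,b_iN_i^{1/2}\ge c_1\,a_ir_i^\theta\big(\kappa a_i^{q/2}/r_i\big)^\theta=c_1\kappa^\theta a_i^q.\tag{A.3}$$

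Here we used $1+q\theta/2=q$.

*Step 4: the cost.* The derivatives of $g_l$ of order at most $4k$ are bounded by $Cr_lm_l^{4k}$. Also $r_im_i^{2k}\le\kappa a_i^{q/2}$. So, for $l\le i$,

$$|(Pg_l,Pg_i)|=|(P^*Pg_l,g_i)|\le Cr_lm_l^{4k}r_i\le C\kappa^2a_l^{q/2}a_i^{q/2}\,2^{-(i-l)}.$$

With $\sigma_n=\sum_{i\le n}a_i^q$, every outcome therefore satisfies

$$|g|_H^2\le C_1\kappa^2\sigma_n.\tag{A.4}$$

Choose $\kappa$ so that $C_1\kappa^2\le c_1\kappa^\theta/4$. Since $\sigma_n\to\infty$, there are $n'=n'(n)\to\infty$ with $\sigma_{n'}\le\sigma_n/2$ for large $n$. Use (A.3) at the stages $n'<i\le n$, and subtract (A.4). With probability at least $1-\sum_{i>n'}e^{-N_i/100}$, the final $g$ satisfies

$$W(F(g)-F(0))-|g|_H^2\ge\tfrac14c_1\kappa^\theta\sigma_n.$$

This proves (b), with $s_n=c_1\kappa^\theta\sigma_n/4$. ∎
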